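# Finding a Stationary Point of a Concave Quadratic Function over a Box is CLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract** Majorization-minimization methods give up global optimality and aim at a stationary point. We determine the complexity of this goal for a basic nonconvex model, the minimization of a strictly concave quadratic function, with a linear term, over a box. For rational data written in binary, finding a stationary point is complete for the class CLS = PPAD ∩ PLS. The problem stays complete if each of the $n$ optimality conditions may be violated by a fraction $n^{-c}$ of the largest absolute value of its partial derivative, for any fixed $c>0$. It follows that strong stationarity is CLS-hard for every choice of consistent majorizer, and that finding a critical point of $\frac12\|\mathbf z\|^2-\|\mathbf M\mathbf z+\mathbf c\|_1$ is CLS-complete. We also show that, when the dimension is part of the input, it is CLS-hard to come within unit distance of a stationary point of the *sparse source localization* problem.

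## 1 Introduction

The subject of this paper is the problem

$$\min\left\{F(\mathbf x):=\mathbf x^T\mathbf Q\mathbf x+2\mathbf b^T\mathbf x:\ \mathbf x\in[-1,1]^n\right\},\tag{1}$$

where $\mathbf Q\prec\mathbf 0$ and the data are rational numbers written in binary. A feasible point $\mathbf x$ is *stationary*, or a KKT point, if $\nabla F(\mathbf x)^T(\mathbf y-\mathbf x)\ge0$ for all feasible $\mathbf y$.

A standard approach to (1) is *majorization-minimization (MM)*, which repeatedly minimizes an upper model of $F$ built at the current point. Beck and Pan [3] showed that when the models are *consistent majorizers*, every accumulation point of the exact or inexact MM method minimizes its own model. Such points are called *strongly stationary*, and they are stationary. Beck and Pan also bounded the best value of a stationarity measure after $K$ iterations by $O(1/K)$, and used (1) with $\mathbf b=\mathbf 0$ to show that the choice of majorizer matters. We ask whether some majorizer, or any other algorithm, can actually reach a stationary point of (1) in polynomial time. The linear term is needed for this question, since for $\mathbf b=\mathbf 0$ the origin is stationary.

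For general quadratic programs, the complexity of local solutions was posed as an open problem by Pardalos and Vavasis [16]. Ye [20] found approximate KKT points in time polynomial in the inverse accuracy, and Ahmadi and Zhang [1] proved that finding a local minimizer is NP-hard. Following work on smooth functions [9] and on polynomials of degree five [2], Fearnley, Goldberg, Hollender and Savani [10] proved that finding a KKT point of a quadratic function over a box is CLS-complete. A recent preprint [21] shows that two negative eigenvalues suffice.

These results do not cover (1). The reduction in [10] uses convex squared penalties to hold variables at interior values with exponential precision, whereas a concave function pushes its variables to the bounds. Concavity can make local solutions easy, as it does for the concave knapsack problem [14], and we will see that (1) is easy whenever the diagonal entries of $\mathbf Q$ are of comparable size. The PLS-completeness of single-flip local search [18] does not apply either, since it concerns a stronger optimality condition.

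Our main result, Theorem 1, is that finding a stationary point of (1) is CLS-complete. It strengthens the theorem of [10] in two ways: the objective is strictly concave, and the hardness persists at an inverse-polynomial accuracy when each coordinate is measured on its own scale. We know of no earlier hardness result at this accuracy, even for indefinite quadratics. Similar relative notions have been studied for pure equilibria of potential games [5, 19]. The hardness proof starts directly from one PPAD-complete and one PLS-complete problem, and uses none of the constructions of [2, 9, 10] as a black box.

The proof has two new ingredients. The first is a chain of registers that carries a certificate from lightly weighted variables to exponentially heavier ones, with only a polynomial ratio between neighboring weights. A continuous register can get stuck at an unstable stationary point. The second ingredient puts these points to use. We run many registers in parallel and couple them so that, if all of them are stuck, they form the minimizing player in an equilibrium of a PPAD-hard min-max game. The game is a cubic version of one due to Bernasconi and Castiglioni [4]. We also use two ideas found in Krentel's work: determining an optimal value bit by bit [12], and evaluating a circuit by decreasing weights [13].

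Section 2 contains the definitions and the statement of the main theorem. Section 3 shows that concave quadratic minimization can imitate any quartic polynomial to relative accuracy. Section 4 builds a hard quartic polynomial and completes the proof. Section 5 treats MM methods, differences of convex functions and sparse source localization.

**Notations.** Boldface letters denote vectors and matrices, and $\mathbf e_i$ is the $i$th unit vector. We write $\partial_if$ for a partial derivative, $\|\cdot\|$ for the Euclidean norm and $\Delta_d$ for the unit simplex in $\mathbb R^d$. Auxiliary symbols are local to the section or proof that introduces them.

## 2 Stationarity as a Search Problem

### 2.1 Rest Points

The constructions are easier to read in terms of maximization, so we use the following notion.

**Definition 1 (rest point).** Let $f$ be differentiable on a box, and let $\boldsymbol\delta\ge\mathbf 0$ be a vector of *tolerances*. A point $\mathbf z$ of the box is a **$\boldsymbol\delta$-rest point** of $f$ if for every $i$:

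- $\partial_if(\mathbf z)>\delta_i$ implies that $z_i$ is at its upper bound;
- $\partial_if(\mathbf z)<-\delta_i$ implies that $z_i$ is at its lower bound.

A scalar $\delta$ stands for the vector whose entries all equal $\delta$.

The stationary points of (1) are exactly the $0$-rest points of $-F$.

**Definition 2 (relative stationarity).** A point is **relatively $\varepsilon$-stationary** for (1) if it is a rest point of $-F$ with the tolerances

$$\delta_i=\varepsilon\max_{\mathbf x\in[-1,1]^n}|\partial_iF(\mathbf x)|=2\varepsilon\Big(|b_i|+\sum_j|Q_{ij}|\Big).\tag{2}$$

### 2.2 Two Complete Problems

The classes PLS [11] and PPAD [15] consist of search problems whose solutions are guaranteed by a potential argument and by a directed parity argument, respectively. The class CLS [6] equals PPAD ∩ PLS [9]. We use one complete problem from each of the two classes.

**Local-Opt** (PLS-complete [11, 6]). The input consists of Boolean circuits $\mathrm{val}:\{0,1\}^N\to\{0,\ldots,2^N-1\}$ and $\mathrm{next}:\{0,1\}^N\to\{0,1\}^N$. Find $\mathbf v$ such that $\mathrm{val}(\mathrm{next}(\mathbf v))\le\mathrm{val}(\mathbf v)$.

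**Pure-Circuit** (PPAD-complete [8]). The input consists of $m$ nodes and a set of gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. Assign a value in $\{0,1,\bot\}$ to each node so that all gates are satisfied:

- NOR, with inputs $u,v$ and output $w$. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- PURIFY, with input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Every problem in CLS reduces to both. To prove CLS-hardness it therefore suffices to map a pair of instances, one of each problem, to an instance whose every solution yields a solution of at least one of the two.

### 2.3 The Main Theorem

**Theorem 1.** *Finding a stationary point of problem (1) is CLS-complete. For every fixed $c>0$, so is finding a relatively $n^{-c}$-stationary point.*

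*Remark 1 (many scales are necessary).* Let $a$ and $a'$ be the largest and smallest of the numbers $|Q_{ii}|$. Then $|Q_{ij}|\le a$ for all $i,j$. If $|b_i|>na$, then $\partial_iF$ has constant sign on the box, and $x_i$ can be fixed at the appropriate bound. Over the remaining coordinates $F$ varies by at most $5n^2a$. At a vertex, flipping a coordinate that violates stationarity changes $F$ by $-2x_i\partial_iF(\mathbf x)+4Q_{ii}<-4a'$. Hence $O(n^2a/a')$ flips give an exact stationary point. In particular, subtracting a large multiple of $\|\mathbf x\|^2$ from a hard indefinite instance produces an easy one.

## 3 Quadratic Models of Quartic Polynomials

For a polynomial $P$ in $z_1,\ldots,z_d$, let $w_i(P)$ be the sum of the absolute values of the coefficients of the monomials that contain $z_i$, and let $\mathbf w(P)=(w_i(P))_{i=1}^d$. The next result replaces $P$ by a strictly convex quadratic function, which is to be maximized. Each $z_i$ becomes an average of many variables with staggered thresholds. The thresholds cancel, up to a small error, the force created by a large added term $z_i^2$.

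**Theorem 2.** *Let $P$ be a polynomial of degree at most four on $[0,1]^d$ with rational coefficients, and let $1/\varepsilon$ be a positive integer. In time polynomial in the size of $P$ and in $1/\varepsilon$, one can construct an integer $K=O(\varepsilon^{-2})$, a strictly convex quadratic function $\Psi$ on a cube $[0,1]^n$, and a linear map from $[0,1]^n$ to $[0,1]^d$ with the following property. Every rest point of $\Psi$ with the tolerances $\frac1{2K}\max_{[0,1]^n}|\partial_j\Psi|$ is mapped to an $\varepsilon\mathbf w(P)$-rest point of $P$.*

*Proof.* Write $w_i=w_i(P)$. Variables with $w_i=0$ can be set to zero, so assume that all $w_i$ are positive. Apply to each monomial of degree $e\in\{2,3,4\}$ the polarization identity

$$z_{i_1}\cdots z_{i_e}=\sum_{\emptyset\ne J\subseteq\{1,\ldots,e\}}(-1)^{e-|J|}\frac{|J|^e}{e!}\Big(\frac1{|J|}\sum_{j\in J}z_{i_j}\Big)^e .$$

Since $\sum_J|J|^e/e!\le30$, we obtain

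$$P(\mathbf z)=P(\mathbf 0)+\mathbf p^T\mathbf z+\sum_rc_r\left(\phi_r(t_r)-12t_r^2\right),\qquad t_r=\mathbf a_r^T\mathbf z,$$

where $c_r>0$, $\mathbf a_r\in\Delta_d$, $\phi_r(t)=12t^2\pm t^{e_r}$ with $e_r\in\{2,3,4\}$, and

$$|p_i|\le w_i,\qquad\sum_rc_ra_{ri}\le30w_i.\tag{3}$$

Note that $\phi_r'(0)=0$ and $12\le\phi_r''\le36$ on $[0,1]$. Set

$$T=\frac{4320}{\varepsilon},\qquad M=3000T,\qquad K=\frac{4M}{\varepsilon},\qquad\gamma_{rl}=\phi_r'\Big(\frac lT\Big)-\phi_r'\Big(\frac{l-1}T\Big)\quad(1\le l\le T).$$

Then $\gamma_{rl}>0$ and $\sum_l\gamma_{rl}\le36$. The variables of $\Psi$ are $\sigma_{il}$ for $1\le l\le K$ and $\tau_{rl}$ for $1\le l\le T$. The linear map is $z_i=\frac1K\sum_l\sigma_{il}$, and

$$\begin{aligned}\Psi={}&\mathbf p^T\mathbf z+\sum_rc_r\Big\{-12t_r^2+\sum_{l=1}^T\gamma_{rl}\Big[\tau_{rl}\Big(t_r-\frac lT\Big)+\frac{\tau_{rl}^2}{2T}\Big]\Big\}\\&+M\sum_iw_i\Big\{\frac{z_i^2}2+\frac1{K^2}\sum_{l=1}^K\Big(\frac{\sigma_{il}^2}2-l\sigma_{il}\Big)\Big\}.\end{aligned}$$

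*Convexity.* For all real arguments, $\tau t+\tau^2/(2T)\ge\tau^2/(4T)-Tt^2$ and $t_r^2\le\sum_ia_{ri}z_i^2$. By (3), the homogeneous quadratic part of $\Psi$ is at least

$$\Big(\frac M2-30(12+36T)\Big)\sum_iw_iz_i^2+\sum_{r,l}\frac{c_r\gamma_{rl}}{4T}\tau_{rl}^2+\sum_{i,l}\frac{Mw_i}{2K^2}\sigma_{il}^2 .$$

The first coefficient is nonnegative, so $\Psi$ is strictly convex.

*Tolerances.* With $g_i=p_i+\sum_rc_ra_{ri}\left(-24t_r+\sum_l\gamma_{rl}\tau_{rl}\right)$, the partial derivatives are

$$\frac{\partial\Psi}{\partial\tau_{rl}}=c_r\gamma_{rl}\Big(t_r-\frac{l-\tau_{rl}}T\Big),\qquad\frac{\partial\Psi}{\partial\sigma_{il}}=\frac1K\Big[g_i+Mw_i\Big(z_i-\frac{l-\sigma_{il}}K\Big)\Big].\tag{4}$$

On the cube, $|g_i|\le(1+30\cdot36)w_i\le Mw_i$. The two derivatives are thus bounded in absolute value by $c_r\gamma_{rl}$ and $2Mw_i/K$. Hence the tolerance of $\tau_{rl}$ is at most $c_r\gamma_{rl}/T$, and that of $\sigma_{il}$ is at most $Mw_i/K^2$.

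*Rest points.* Consider a rest point with these tolerances. By (4), $\tau_{rl}=1$ for $l<Tt_r-1$ and $\tau_{rl}=0$ for $l>Tt_r+2$. Since $0\le\phi_r''\le36$, this gives $|\sum_l\gamma_{rl}\tau_{rl}-\phi_r'(t_r)|\le72/T$. By (3),

$$|g_i-\partial_iP(\mathbf z)|\le\frac{2160\,w_i}T=\frac{\varepsilon w_i}2 .$$

Suppose that $\partial_iP(\mathbf z)>\varepsilon w_i$. Then $g_i>2Mw_i/K$, and (4) gives $\sigma_{il}=1$ for all indices $l\le Kz_i+1$. If $z_i<1$, there are more than $Kz_i$ such indices, contradicting $\sum_l\sigma_{il}=Kz_i$. Thus $z_i=1$.

Suppose that $\partial_iP(\mathbf z)<-\varepsilon w_i$. Then $g_i<-2Mw_i/K$, and (4) gives $\sigma_{il}=0$ for all $l\ge Kz_i$. If $z_i>0$, fewer than $Kz_i$ indices remain, which is again a contradiction. Thus $z_i=0$. □

The size of $\Psi$ grows polynomially with $1/\varepsilon$. To use Theorem 2 we therefore need a polynomial that is hard at inverse-polynomial relative accuracy.

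## 4 A Hard Quartic Polynomial

### 4.1 A Min-Max Game

Let $H(\mathbf x,\boldsymbol\xi)$ be a polynomial on $[0,1]^{k'}\times[0,1]^k$. A point $(\mathbf x,\boldsymbol\xi)$ is an *$\varepsilon_0$-equilibrium* of $H$ if $\mathbf x$ is an $\varepsilon_0$-rest point of $H(\cdot,\boldsymbol\xi)$ and $\boldsymbol\xi$ is an $\varepsilon_0$-rest point of $-H(\mathbf x,\cdot)$. Bernasconi and Castiglioni [4] proved that min-max problems with product constraints are PPAD-hard. We need a version with a cubic objective. The appendix proves it by adapting their construction.

**Lemma 1.** *From a Pure-Circuit instance with $m$ nodes one can compute in polynomial time a cubic polynomial $H$ and a number $\varepsilon_0>0$, such that every $\varepsilon_0$-equilibrium of $H$ yields a solution of the instance in polynomial time. The number of variables, the absolute values of the coefficients and $1/\varepsilon_0$ are bounded by a polynomial in $m$.*

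### 4.2 The Construction

Fix a Local-Opt instance and a Pure-Circuit instance, and let $H,k,k',\varepsilon_0$ be given by Lemma 1.

**Certificates.** Given $j\in\{1,\ldots,N\}$ and bits $y_1,\ldots,y_{j-1}$, call $\mathbf v$ a *$j$-witness* if

$$\mathrm{val}(\mathbf v)\ge\sum_{i<j}2^{N-i}y_i+2^{N-j}.\tag{5}$$

The standard encoding of a circuit by clauses turns this test into a formula in $\mathbf u\in\{0,1\}^\nu$ and $y_1,\ldots,y_{j-1}$. The formula has at most $\nu$ clauses, each with at most three literals on distinct variables. Here $\nu$ is polynomially bounded and the same for all $j$. A satisfying $\mathbf u$ is called a *$j$-certificate*. The first $N$ bits of a $j$-certificate form a $j$-witness, and every $j$-witness can be extended to a $j$-certificate in polynomial time. Define

$$V_j(\mathbf u,\mathbf y)=8\nu\sum_{l=1}^\nu u_l(1-u_l)+\sum_{\text{clauses}}\ \prod_{\ell\text{ in the clause}}(1-\ell),$$

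where the negation of a variable $u$ is read as $1-u$. If $y_1,\ldots,y_{j-1}$ are bits and $\mathbf u\in[0,1]^\nu$, then:

(V1) $V_j\ge0$, and for Boolean $\mathbf u$ it counts the violated clauses.

(V2) $\partial V_j/\partial u_l\ge1$ if $u_l\le\frac14$, and $\partial V_j/\partial u_l\le-1$ if $u_l\ge\frac34$.

(V3) $V_j\ge1$ if some $u_l$ lies in $[\frac14,\frac34]$.

Property (V2) holds because the clauses contribute at most $\nu$ in absolute value to the derivative.

**The controller.** This is a Boolean circuit that reads a bit $y_j$ and a string $\bar{\mathbf u}_j\in\{0,1\}^\nu$ for each $j$, and acts as follows.

1. If $\mathbf y=\mathbf 0$, it sets $\mathbf v=\mathbf 0$. Otherwise $\mathbf v$ consists of the first $N$ bits of $\bar{\mathbf u}_j$, for the largest $j$ with $y_j=1$.
2. For each $j$ it outputs a string $\mathbf p_j\in\{0,1\}^\nu$. If $\mathrm{next}(\mathbf v)$ is a $j$-witness, then $\mathbf p_j$ is a $j$-certificate. Otherwise $\mathbf p_j=\mathbf 0$.

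We build the controller from $g$ two-input NOR gates, numbered in topological order, so that every output bit is the value of a gate.

**Variables.** All variables range over $[0,1]$. Gate $t$ has a variable $z_t$. For each $j$ there is a *tower* with *levels* $s=1,\ldots,L_j$, where

$$L_j=g+2(N-j).$$

Each level has its own vector $\mathbf x\in[0,1]^{k'}$ and its own $k$ *registers*. Register $i$ consists of a vector $\mathbf u_i\in[0,1]^\nu$ and five scalars $r_i,\alpha_i,\beta_i,a_i,\omega_i$. We suppress the indices $j,s$ on these variables and put $\xi_i=3r_i-1$.

The *output* of a level is the vector of polynomials $\sum_i\omega_i\mathbf u_i$. Its *input* $\mathbf p$ is the output of the level below. For $s=1$ the input is the vector of gate variables that represents $\mathbf p_j$. From now on, $\bar{\mathbf u}_j$ denotes the output of the top level of tower $j$, and $y_j$ denotes the sum $\sum_i\omega_i$ at that level.

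**Blocks.** The polynomial $P$ is a weighted sum of *blocks*, whose weights are powers of a number $\Theta$ fixed below. Level $s$ of tower $j$ contributes

$$\Theta^{s+5}A+\Theta^{s+4}B+\Theta^{s+2}C+\Theta^{s+1}H(\mathbf x,\boldsymbol\xi),\tag{6}$$

where

$$\begin{aligned}A&=\sum_{i=1}^k\big[\beta_i(\xi_i-1)-4r_iV_j(\mathbf u_i,\mathbf y)\big],\\B&=\sum_{i=1}^k\omega_i\Big(2\beta_i-2\sum_{i'<i}\beta_{i'}-1\Big),\\C&=\sum_{i=1}^k\big[a_i(4r_i+1-24D_i)-D_i-\alpha_i\xi_i\big],\qquad D_i=\sum_{l=1}^\nu(u_{il}+p_l-2u_{il}p_l).\end{aligned}$$

Gate $t$ contributes

$$\Theta^{g+4-t}\,z_t(1-2e_t-2e_t').\tag{7}$$

Here $e_t$ and $e_t'$ are its inputs, each of which is an earlier gate variable, some $y_j$, or a coordinate of some $\bar{\mathbf u}_j$. The polynomial $P$ is the sum of all the terms (6) and (7). Its degree is at most four.

The block $C$ pulls $\mathbf u_i$ toward the input and raises $r_i$ when the two agree. The much heavier block $A$ then holds the register in place, but only if it contains a certificate. This is what allows a level to drive a heavier one. The block $B$ selects a register for output. In a register that is stuck halfway, $\alpha_i$ and $\beta_i$ will act as multipliers for the constraints $0\le\xi_i\le1$ of the minimizing player.

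**Parameters.** Let $\Gamma$ be the smallest integer that is at least $k$, at least $1/\varepsilon_0$, and at least twelve times the sum of the absolute values of all coefficients of all unweighted blocks. The blocks and their number do not depend on $\Theta$, so $\Gamma$ is polynomially bounded. On the cube, the absolute values of the derivatives of all blocks with respect to one variable sum to at most $\Gamma$. Each of these derivatives is $\Gamma$-Lipschitz in the maximum norm. Set

$$\Theta=100\Gamma^2,\qquad\varepsilon=\Theta^{-6},\qquad\delta=\frac{2\Gamma}\Theta\le\frac1{50k}.$$

### 4.3 Analysis of the Rest Points

Throughout this subsection, fix an $\varepsilon\mathbf w(P)$-rest point of $P$. Assign to each variable its *own block*. This is the block $A$ of its level for $\mathbf u_i,r_i,\beta_i$, the block $B$ for $\omega_i$, the block $C$ for $\alpha_i,a_i$, the block $H$ for $\mathbf x$, and the block of gate $t$ for $z_t$.

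**Lemma 2.** *If the derivative of a variable's own block with respect to that variable exceeds $\delta$, the variable equals $1$. If the derivative is below $-\delta$, the variable equals $0$. Moreover, every variable of a level $s$ has tolerance at most $\Theta^s$.*

*Proof.* Let $W$ be the weight of the own block. We claim that every other block containing the variable has weight at most $W/\Theta$. Within a level this is clear from (6). The only variables of level $s$ that occur outside it are $\mathbf u_i$ and $\omega_i$. If $s<L_j$, they occur in the block $C$ of the next level, whose weight is $\Theta^{s+3}$. If $s=L_j$, they can occur in gate blocks, of weight at most $\Theta^{g+3}\le\Theta^{s+3}$, and in the blocks $A$ of towers $j'>j$, of weight at most $\Theta^{L_{j'}+5}\le\Theta^{s+3}$. A gate variable has $W\ge\Theta^4$, and it occurs otherwise only in later gates and in blocks $C$ of weight $\Theta^3$. This proves the claim.

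The other blocks therefore contribute at most $\Gamma W/\Theta$ to the derivative of $P$. The tolerance is at most $\varepsilon\Gamma W\le W\Theta^{-5}$. These two quantities sum to at most $\delta W$, which gives the first two statements. The last one follows from $W\le\Theta^{s+5}$. □

Call register $i$ *locked* if $r_i=\beta_i=1$. Since $\partial A/\partial\beta_i=3r_i-2$, Lemma 2 shows that $r_i=1$ already implies that the register is locked.

**Lemma 3.** *All $y_j$ are bits. At every level of tower $j$ the following hold.*

1. *If $r_i\ge\frac14$, then $\mathbf u_i$ is a $j$-certificate.*
2. *Either register $i$ is locked, or $\beta_i\le\delta$.*
3. *$\omega_i=1$ if $i$ is the first locked register of the level, and $\omega_i=0$ otherwise.*

*Proof.* We use induction on $j$, so assume that $y_1,\ldots,y_{j-1}$ are bits. Every step below applies Lemma 2.

1. Since $r_i>0$, we have $\partial A/\partial r_i=3\beta_i-4V_j(\mathbf u_i,\mathbf y)\ge-\delta$, so $V_j(\mathbf u_i,\mathbf y)<1$. By (V3), no coordinate of $\mathbf u_i$ lies in $[\frac14,\frac34]$. By (V2), the derivative $\partial A/\partial u_{il}=-4r_i\,\partial V_j/\partial u_l$ is at most $-1$ if $u_{il}<\frac14$, and at least $1$ if $u_{il}>\frac34$. Hence $\mathbf u_i$ is Boolean, and by (V1) it is a $j$-certificate.

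2. Suppose that $\beta_i>\delta$. Then $\partial A/\partial\beta_i=3r_i-2\ge-\delta$, so part 1 applies. Therefore $\partial A/\partial r_i=3\beta_i>\delta$, and $r_i=1$.

3. By part 2, $\partial B/\partial\omega_i$ is at least $1-2k\delta>\delta$ for the first locked register. It is at most $-1$ for a later locked register, and at most $2\delta-1<-\delta$ for a register that is not locked.

Part 3, applied to the top level, shows that $y_j$ is a bit. □

Thus a level outputs a certificate if it has a locked register, and outputs $\mathbf 0$ otherwise. The next lemma is the key step. It shows that a certificate can fail to climb a level only if that level solves the game.

**Lemma 4.** *Suppose that the input of a level of tower $j$ is a $j$-certificate and that none of its registers is locked. Let $\theta=\Theta^{-2}$. Define $\hat\xi_i=0$ if $\xi_i\le\theta$, $\hat\xi_i=1$ if $\xi_i\ge1-\theta$, and $\hat\xi_i=\xi_i$ otherwise. Then $(\mathbf x,\hat{\boldsymbol\xi})$ is an $\varepsilon_0$-equilibrium of $H$.*

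*Proof.* By Lemma 3, all $\omega_i$ of the level vanish. The vector $\mathbf u_i$ enters blocks outside the level only through $\omega_i\mathbf u_i$, and every monomial of $B$ has a factor $\omega_{i'}$. Hence the derivatives of $P$ with respect to $\mathbf x,\mathbf u_i,r_i,\alpha_i,\beta_i,a_i$ are those of $\Theta^sE$, where

$$E=\Theta^5A+\Theta^2C+\Theta H.$$

By Lemma 2, these variables satisfy the rest conditions for $E$ with tolerance $1$. Since $\mathbf p$ is Boolean, $D_i=\|\mathbf u_i-\mathbf p\|_1$. Writing $H_i=\partial H/\partial\xi_i$, we have $|3H_i|\le\Gamma$ and

$$\frac{\partial E}{\partial r_i}=\Theta^5\big(3\beta_i-4V_j(\mathbf u_i,\mathbf y)\big)+\Theta^2(4a_i-3\alpha_i)+3\Theta H_i.\tag{8}$$

Fix $i$. The register is not locked, so $r_i<1$.

**Step 1: $a_i=0$ and $r_i>0$.** Suppose that $\mathbf u_i=\mathbf p$. Then $D_i=0$ and $V_j(\mathbf u_i,\mathbf y)=0$. Thus $\partial E/\partial a_i\ge\Theta^2$, which gives $a_i=1$. Now (8) is at least $\Theta^2-\Theta\Gamma>1$, which forces $r_i=1$, a contradiction.

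So $u_{il}\ne p_l$ for some $l$. Moving $u_{il}$ toward $p_l$ at unit speed is feasible, so the derivative of $E$ in this direction is at most $1$. The derivative of $\Theta^2C$ in this direction is $\Theta^2(24a_i+1)>1$. Hence that of $A$ is negative. This requires $r_i>0$ and, by (V2), $|u_{il}-p_l|>\frac14$. It follows that $D_i>\frac14$, so $\partial E/\partial a_i<-\Theta^2$ and $a_i=0$.

Since $0<r_i<1$, the expression (8) has absolute value at most $1$.

**Step 2: $-\theta\le\xi_i\le1+\theta$.** We have $\partial E/\partial\alpha_i=-\Theta^2\xi_i$ and $\partial E/\partial\beta_i=\Theta^5(\xi_i-1)$. In particular,

$$\xi_i>\theta\ \Rightarrow\ \alpha_i=0,\qquad\xi_i<1-\theta\ \Rightarrow\ \beta_i=0.\tag{9}$$

If $\xi_i>1+\theta$, then $\beta_i=1$, and the register is locked by Lemma 3. If $\xi_i<-\theta$, then $\alpha_i=1$ and $\beta_i=0$, so (8) is at most $-3\Theta^2+\Theta\Gamma<-1$. Both cases are impossible.

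**Step 3: the equilibrium conditions.** By Step 2, $r_i\ge\frac14$, so $V_j(\mathbf u_i,\mathbf y)=0$ by Lemma 3. The bound on (8) becomes

$$|3\Theta^5\beta_i-3\Theta^2\alpha_i+3\Theta H_i|\le1 .$$

Together with (9) and $\alpha_i,\beta_i\ge0$, this gives

$$\hat\xi_i>0\ \Rightarrow\ H_i\le\frac1\Theta,\qquad\hat\xi_i<1\ \Rightarrow\ H_i\ge-\frac1\Theta .$$

These are the conditions of the minimizing player, with the derivatives evaluated at $(\mathbf x,\boldsymbol\xi)$. The vector $\mathbf x$ occurs only in $H$, so it is a $(1/\Theta)$-rest point of $H(\cdot,\boldsymbol\xi)$. By Step 2, $\|\hat{\boldsymbol\xi}-\boldsymbol\xi\|_\infty\le\theta$, so replacing $\boldsymbol\xi$ by $\hat{\boldsymbol\xi}$ changes each derivative of $H$ by at most $\Gamma\theta\le1/\Theta$. The result follows because $2/\Theta\le\varepsilon_0$. □

**Theorem 3.** *The quartic polynomial $P$ can be constructed in polynomial time, and $1/\varepsilon$ is polynomially bounded. Every $\varepsilon\mathbf w(P)$-rest point of $P$ yields, in polynomial time, a solution of the Local-Opt instance or of the Pure-Circuit instance.*

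*Proof.* The number of monomials, the number $\Theta$ and all the exponents in (6) and (7) are polynomially bounded. This gives the first statement.

By Lemma 3, all inputs of the controller are bits at the rest point. If the inputs of gate $t$ are bits, then $1-2e_t-2e_t'$ equals $1$ when both vanish and is at most $-1$ otherwise. By Lemma 2 and induction on $t$, the variables $z_t$ are the true values of the gates.

Let $Y=\sum_j2^{N-j}y_j$, and let $\mathbf v$ be the string chosen by the controller. Then $\mathrm{val}(\mathbf v)\ge Y$. This is trivial if $\mathbf y=\mathbf 0$. Otherwise, let $j$ be the largest index with $y_j=1$. Then $\bar{\mathbf u}_j$ is a $j$-certificate by Lemma 3, and the right-hand side of (5) equals $Y$.

If $\mathrm{val}(\mathrm{next}(\mathbf v))\le\mathrm{val}(\mathbf v)$, then $\mathbf v$ solves Local-Opt. Otherwise $\mathrm{val}(\mathrm{next}(\mathbf v))>Y$. Let $j$ now be the most significant position at which the $N$-bit expansions of these two numbers differ. Then $y_j=0$, and $\mathrm{next}(\mathbf v)$ is a $j$-witness. So the first level of tower $j$ receives a $j$-certificate, while its top level has no locked register.

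Take the lowest level of this tower that has no locked register. By Lemma 3 its input is a $j$-certificate. Lemma 4 gives an $\varepsilon_0$-equilibrium of $H$, and Lemma 1 gives a solution of Pure-Circuit. □

*Proof of Theorem 1.* Finding an exact KKT point of a quadratic function over a box is in CLS [10]. Such a point is relatively $\varepsilon$-stationary for every $\varepsilon$, so both problems are in CLS.

For hardness, apply Theorem 3 and then Theorem 2. Map the unit cube affinely onto $[-1,1]^n$, and let $F$ be $-\Psi$ without its constant term. This is an instance of (1). The change of variables multiplies derivatives and relative tolerances by the same factor. Hence every relatively $\frac1{2K}$-stationary point yields a solution of one of the two original instances.

Finally, add polynomially many new variables, each entering $F$ only through a term $-x_i^2$, until $n^{-c}\le\frac1{2K}$. This does not affect the conditions on the old variables. □

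## 5 Consequences for MM Methods and Source Localization

We recall the framework of [3], with $F$ extended by $+\infty$ outside the box. A consistent majorizer is a function $h(\mathbf y,\mathbf x)\ge F(\mathbf y)$ that is upper semicontinuous in $\mathbf x$, such that $h(\cdot,\mathbf x)$ has the same domain as $F$ and the same value and directional derivatives at $\mathbf x$. Its stationarity measure is

$$S(\mathbf x)=F(\mathbf x)-\inf_{\mathbf y}h(\mathbf y,\mathbf x),$$

where the infimum is assumed to be finite. The point $\mathbf x$ is strongly stationary if $S(\mathbf x)=0$. Strongly stationary points are stationary, and the converse holds if $h(\cdot,\mathbf x)$ is convex for all $\mathbf x$ [3, Lemma 3].

The majorizers proposed in [3, Example 9] are given on the box by

$$h(\mathbf y,\mathbf x)=F(\mathbf x)+\nabla F(\mathbf x)^T(\mathbf y-\mathbf x)+(\mathbf y-\mathbf x)^T\boldsymbol\Lambda(\mathbf y-\mathbf x),\tag{10}$$

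where $\boldsymbol\Lambda\succeq\mathbf Q$ is diagonal. The two choices made there are $\lambda_{\max}(\mathbf Q)\mathbf I$ and a matrix of minimal trace. For $\mathbf Q\prec\mathbf 0$, both have nonpositive trace.

In the proofs below, $\delta$ denotes the smallest of the tolerances (2) for $\varepsilon=1/n$. It is a positive rational number of polynomial size. By Theorem 1, finding a $\delta$-rest point of $-F$ is CLS-hard.

**Corollary 1.** *Fix any rule that assigns a consistent majorizer to each instance of (1).*

1. *Finding a strongly stationary point is CLS-hard. It is CLS-complete if the majorizers are convex in $\mathbf y$.*
2. *If the majorizers have the form (10) with $\mathrm{tr}\,\boldsymbol\Lambda\le0$, then finding $\mathbf x$ with $S(\mathbf x)\le\varepsilon$, for $\varepsilon>0$ given in binary, is CLS-hard.*

*Proof.* Part 1 follows from Theorem 1 and [3, Lemma 3].

For part 2, let $\Gamma=\sum_{i,j}|Q_{ij}|$. Since $\Lambda_{jj}\ge Q_{jj}$ for all $j$ and the trace is nonpositive, every $\Lambda_{ii}$ is at most $\Gamma$. Put $\eta=\delta/(4\Gamma)$ and suppose that $S(\mathbf x)\le\delta\eta/4$. If $|\partial_iF(\mathbf x)|>\delta/2$, a step of length $\eta$ in the descent direction of coordinate $i$ lowers the expression (10) by more than $\delta\eta/2-\Gamma\eta^2=\delta\eta/4$. This step must be infeasible, so $x_i$ is within $\eta$ of the corresponding bound. Move all such coordinates to those bounds. Each derivative changes by at most $2\Gamma\eta=\delta/2$, so the new point is a $\delta$-rest point of $-F$. □

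The bound in [3, Theorem 3] reaches $S\le\varepsilon$ in $O(1/\varepsilon)$ iterations. By part 2, this cannot be improved to a running time polynomial in the input size and $\log(1/\varepsilon)$, by any method, unless every problem in CLS is solvable in polynomial time.

The next consequence concerns a difference of two simple convex functions,

$$\tfrac12\|\mathbf z\|^2-\|\mathbf M\mathbf z+\mathbf c\|_1.\tag{11}$$

A point is *critical* if $\mathbf z\in\mathbf M^T\partial\|\cdot\|_1(\mathbf M\mathbf z+\mathbf c)$. This is the condition sought by the DC algorithm [17].

**Corollary 2.** *For rational $\mathbf M$ and $\mathbf c$, finding a critical point of (11) is CLS-complete.*

*Proof.* Let $\mathbf Q=-\mathbf M\mathbf M^T$ and $\mathbf b=-\mathbf c$. A point $\mathbf x$ is stationary for $F$ over the box exactly when $\mathbf x\in\partial\|\cdot\|_1(\mathbf M\mathbf M^T\mathbf x+\mathbf c)$. Thus the critical points are the vectors $\mathbf M^T\mathbf x$ with $\mathbf x$ stationary, and such an $\mathbf x$ can be recovered from a critical point by linear programming. Membership follows from [10].

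For hardness, it remains to write a given rational matrix $-\mathbf Q\succ\mathbf 0$ as $\mathbf M\mathbf M^T$ with $\mathbf M$ rational. Take an $\mathbf L\mathbf D\mathbf L^T$ factorization. Each diagonal entry $p/q=pq/q^2$ is a sum of polynomially many rational squares, by the binary expansion of $pq$. Each square gives one column of $\mathbf M$. □

The main application of the inexact MM method in [3] is the sparse source localization problem

$$\min_{\mathbf x\in\mathbb R^n}\ \sum_{i=1}^m\left|\|\mathbf x-\mathbf a_i\|^2-d_i^2\right|.\tag{12}$$

A point is stationary for (12) if all directional derivatives at it are nonnegative.

**Theorem 4.** *Let the dimension $n$, the rational anchors $\mathbf a_i$ and the rational squared distances $d_i^2$ be the input. Finding a point within distance $1$ of a stationary point of (12) is CLS-hard, even when $m=2n$.*

*Proof.* Take an instance of (1) and write $-F$ as $q(\mathbf z)=\mathbf z^T\mathbf A\mathbf z-2\mathbf b^T\mathbf z$, with $\mathbf A\succ\mathbf 0$. From an $\mathbf L\mathbf D\mathbf L^T$ factorization and approximate square roots, compute an invertible rational matrix $\mathbf V$ such that replacing $\mathbf A$ by $\mathbf V^T\mathbf V$ changes each derivative on the box by at most $\delta/2$. We may therefore assume that $\mathbf A=\mathbf V^T\mathbf V$ and look for a $(\delta/2)$-rest point of $q$. Put

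$$\Gamma=\sum_{i,j}|A_{ij}|+2\|\mathbf b\|_1,\qquad R=\max\Big\{36n^2\Gamma,\ \frac{24\Gamma^2}\delta\Big\},\qquad\tau(\mathbf z)=1-\frac{q(\mathbf z)}R .$$

In the variable $\mathbf x=\mathbf V\mathbf z$, each of the $2n$ functions $q(\mathbf z)-R\pm Rz_i$ has the form $\|\mathbf x-\mathbf a\|^2-d^2$, with $d^2=\|\mathbf a\|^2+R$. The objective of the resulting instance of (12) is

$$2R\sum_{i=1}^n\max\{|\tau(\mathbf z)|,|z_i|\}.\tag{13}$$

Let $\mathbf z$ be a stationary point of (13), and write $\rho=\|\mathbf z\|_\infty$ and $\tau=\tau(\mathbf z)$.

*Location.* If $\tau<0$, then $\mathbf z^T\nabla q=q+\mathbf z^T\mathbf A\mathbf z>0$, and every term of (13) has a negative derivative in the direction $-\mathbf z$. So $\tau\ge0$, that is, $q\le R$. Then

$$\mathbf z^T\mathbf A\mathbf z\le\min\{R+\Gamma\rho,\ \Gamma\rho^2\}\le(\sqrt{R\Gamma}+\Gamma)\rho,$$

and consequently

$$|\mathbf z^T\nabla\tau|\le\frac{2\sqrt{R\Gamma}+3\Gamma}R\,\rho\le\frac\rho{2n}.\tag{14}$$

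If $\rho>\tau$, one of the maxima in (13) has derivative $-\rho$ in the direction $-\mathbf z$, and by (14) each of the others has derivative at most $\rho/(2n)$. This contradicts stationarity, so $\rho\le\tau$. In particular $\tau>0$, because $\tau(\mathbf 0)=1$. From $\tau\le1+\Gamma\rho/R$ we get $\rho\le\tau\le2$, and hence $|\tau-1|\le4\Gamma/R$.

*Signs.* Suppose that $\partial_iq(\mathbf z)>0$ and $z_i<\tau$. By (14), the number $\kappa=\partial_i\tau/(\tau-\mathbf z^T\nabla\tau)$ is well defined and negative. In the direction $\mathbf e_i+\kappa\mathbf z$, the function $\tau$ has derivative $\kappa\tau$, and every $|z_j|$ that equals $\tau$ has derivative at most $\kappa\tau$. So (13) has derivative $2Rn\kappa\tau<0$, a contradiction. Thus $\partial_iq(\mathbf z)>0$ implies $z_i=\tau$. In the same way, $\partial_iq(\mathbf z)<0$ implies $z_i=-\tau$.

*Rounding.* Suppose that we are given $\mathbf z'$ with $\|\mathbf z'-\mathbf z\|_\infty\le\Gamma/R$. Replace each coordinate with $|z_i'|\ge1-5\Gamma/R$ by its sign. The resulting point $\hat{\mathbf z}$ lies in the box, has $\hat z_i=\pm1$ whenever $z_i=\pm\tau$, and satisfies $\|\hat{\mathbf z}-\mathbf z\|_\infty\le6\Gamma/R$. The derivatives of $q$ at $\hat{\mathbf z}$ and at $\mathbf z$ differ by at most $12\Gamma^2/R\le\delta/2$. So $\hat{\mathbf z}$ is a $(\delta/2)$-rest point of $q$.

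Finally, multiply all anchors and distances by an integer of polynomial bit length that exceeds $R\|\mathbf V^{-1}\|/\Gamma$. The stationary points are multiplied by the same factor, so any point within distance $1$ of one of them provides such a vector $\mathbf z'$. □

*Remark 2.* These are worst-case results for data written in binary. Theorem 4 says nothing about the physical dimensions $n=2,3$. Whether Theorem 1 holds for a constant relative accuracy remains open.

## Appendix - a Proof of Lemma 1

The plan is that of [4]. Each node carries many copies of a local game, its value is read from the distance between the two players, and a range of regularization coefficients absorbs the influence of the other nodes. Coupling the players through an inner product with their difference goes back to [7]. To obtain a cubic polynomial, we use additional variables $s_q$ in place of smooth gate functions.

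*Proof.* Define an affine map $\mathbf G:\mathbb R^m\to\mathbb R^m$ as follows. For a NOR gate let $G_w(\mathbf o)=3-6o_u-6o_v$. For a PURIFY gate let $G_v(\mathbf o)=6o_u-2$ and $G_w(\mathbf o)=6o_u-4$. Call $\mathbf o\in\mathbb R_+^m$ *good* if for every node $v$,

$$G_v(\mathbf o)\ge1\ \Rightarrow\ o_v\ge1,\qquad G_v(\mathbf o)\le-1\ \Rightarrow\ o_v\le\tfrac16 .$$

A good vector gives a solution: read $o_v\le\frac16$ as $0$, $o_v\ge1$ as $1$, and all other values as $\bot$. The gate conditions for inputs in $\{0,1\}$ follow by substitution. A PURIFY gate always has an output in $\{0,1\}$, since $G_v\ge1$ if $o_u\ge\frac12$, and $G_w\le-1$ otherwise.

Let $\mathbf J$ be the linear part of $\mathbf G$. Its entries are at most $6$ in absolute value, its rows have $\ell_1$-norm at most $12$, and $|G_v|\le9$ on $[0,1]^m$. Set

$$\eta=\frac1{3072m},\qquad R=\frac{1200m^2}{\eta^2},\qquad K=\eta R^2=\frac{1200m^2R}\eta,\qquad\varepsilon_0=\frac1K .$$

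For each node $q$, the maximizing player has a variable $s_q\in[0,1]$. For each node $q$ and each integer $i$ with $|i|\le R^2$, the maximizing player has a vector $\mathbf x^{qi}\in[0,1]^m$ and the minimizing player has a vector $\boldsymbol\xi^{qi}\in[0,1]^m$. Put

$$\mathbf d^{qi}=\mathbf x^{qi}-\boldsymbol\xi^{qi},\qquad o_q=\frac1{12m}\sum_i\|\mathbf d^{qi}\|^2,$$

and define

$$H=K\sum_qs_qG_q(\mathbf o)+\sum_{q,i}\Big[s_q\,\mathbf G(\boldsymbol\xi^{qi})^T\mathbf d^{qi}+i\eta\|\mathbf d^{qi}\|^2\Big].$$

This polynomial is cubic and satisfies the stated size bounds. Consider an $\varepsilon_0$-equilibrium. We assume that no $\mathbf x^{qi}$ is good, and show that $\mathbf o$ is good.

Fix $q$, drop it from the superscripts, and let $\mu_i=i\eta+\frac K{12m}\sum_ps_pJ_{pq}$. Then

$$\nabla_{\mathbf x^i}H=s_q\mathbf G(\boldsymbol\xi^i)+2\mu_i\mathbf d^i,\qquad-\nabla_{\boldsymbol\xi^i}H=s_q\mathbf G(\boldsymbol\xi^i)+2\mu_i\mathbf d^i-s_q\mathbf J^T\mathbf d^i.\tag{15}$$

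If $d_v^i>0$, then $x_v^i>0$ and $\xi_v^i<1$. So the $v$th entry of the first vector in (15) is at least $-\varepsilon_0$, and that of the second is at most $\varepsilon_0$. If $d_v^i<0$, the first is at most $\varepsilon_0$ and the second is at least $-\varepsilon_0$. In all cases,

$$2|\mu_i|\,\|\mathbf d^i\|_\infty\le\varepsilon_0+15m\,s_q .$$

The numbers $\mu_i$ form an arithmetic progression with step $\eta$. At most one of them has absolute value below $\eta/2$. The reciprocals of the absolute values of the others sum to at most $\frac4\eta\sum_{t=1}^{2R^2+1}\frac1t\le\frac{16R}\eta$. Therefore

$$\sum_i\|\mathbf d^i\|_\infty\le1+\frac{8R}\eta(\varepsilon_0+15m\,s_q).\tag{16}$$

It follows that

$$\Big|\frac{\partial H}{\partial s_q}-KG_q(\mathbf o)\Big|\le9m\sum_i\|\mathbf d^i\|_\infty\le\frac{1161m^2R}\eta\le K-1 .$$

Hence $G_q(\mathbf o)\le-1$ implies $s_q=0$, and $G_q(\mathbf o)\ge1$ implies $s_q=1$.

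**Case 1: $s_q=0$.** By (16), $\sum_i\|\mathbf d^i\|^2\le m\sum_i\|\mathbf d^i\|_\infty\le2m$. So $o_q\le\frac16$.

**Case 2: $s_q=1$.** We have $|\mu_i-i\eta|\le K/2$, and $i\eta$ runs from $-K$ to $K$. So at least $1/\eta$ indices satisfy $|\mu_i|\le\frac12$. Suppose that one of them had $\|\mathbf d^i\|_\infty\le\frac1{16}$. By (15), each entry of $\nabla_{\mathbf x^i}H$ would differ from the corresponding entry of $\mathbf G(\mathbf x^i)$ by at most $\frac{13}{16}$. Since $\varepsilon_0<\frac3{16}$, the rest conditions would make $\mathbf x^i$ good, contrary to our assumption. Thus $\|\mathbf d^i\|^2\ge\frac1{256}$ for all these indices, and $o_q\ge1/(12m\cdot256\,\eta)=1$.

This holds for every $q$, so $\mathbf o$ is good. Testing $\mathbf o$ and all the vectors $\mathbf x^{qi}$ takes polynomial time. □
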